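# Distributed Block Coordinate Descent for Partially Separable Functions without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The task of finding an $\epsilon$-stationary point of $f+\Omega$ on a cluster of computers is studied. The function $f$ is a sum of arbitrary terms, each depending on at most $\omega$ of $n$ blocks. It has a block Lipschitz gradient and is bounded below on the whole space. The regularizer $\Omega$ is convex, block separable and bounded below. Neither convexity of $f$ nor a Lipschitz constant for its full gradient is assumed.

It is shown that every such $f$ is weakly convex up to an arbitrarily small error. The modulus is $\min\{\omega^2,n\}$ times a logarithm, and the order $\min\{\omega^2,n\}$ is sharp. This gives a step-length for distributed block coordinate descent. It also gives a method that needs $\tilde O(\min\{n,\omega\sqrt n\}\,\Delta/\epsilon^2)$ communication rounds, where $\Delta$ bounds the initial objective value above $\inf f+\inf\Omega$.

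For $\omega\ge2$, small $\epsilon$ and blocks of high dimension, this round count is optimal up to logarithms. The lower bound covers randomized methods with gradient and proximal oracles whose queries are bounded in number and size independently of the block dimension. The matching instance has constraints. For $\Omega=0$, a lower bound of order $\sqrt{\omega n}\,\Delta/\epsilon^2$ is proved.

## 1 Introduction

Large problems in data fitting are often sparse, in that each term of the loss involves few variables. Parallel and distributed coordinate descent exploits this by updating many variables at once. The theory explaining why this works relies on convexity of every term, which many losses in use do not have.

We consider problems of the form
$$\min_{x\in\mathbf R^N}\ [F(x):=f(x)+\Omega(x)],\tag{1}$$
where $f$ is partially block separable of degree $\omega$ and $\Omega$ is convex and block separable.

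Mareček, Richtárik and Takáč [1] analyzed a distributed method for (1) with convex terms, and found its speed-up to be controlled by the degree of separability. They remarked that convexity could be dispensed with, but gave no analysis. It is not evident that $\omega$ means anything in that case, since every quadratic function, however dense, is a sum of terms in two variables. We ask how much parallelism sparsity provides on its own.

### 1.1 Contributions

Throughout, the block Lipschitz constants are scaled to one, $f$ and $\Omega$ are non-negative everywhere, and $F(x_0)\le\Delta$.

1. **Partial separability implies near-convexity.** Up to a small additive error, $f$ is weakly convex with modulus $\tilde O(\min\{\omega^2,n\})$ (Theorem 2). The order $\min\{\omega^2,n\}$ is attained by bounded functions (Section 6.1).

2. **Step-length without convexity.** We prove an expected separable overapproximation (ESO), with a small additive error, for the sampling of [1] (Theorem 3). For bounded or Lipschitz losses, the method of [1] then speeds up linearly until about $n/\omega^2$ blocks are updated per iteration, up to a logarithm (Theorem 4).

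3. **Iteration complexity.** For every $f$ in the class, an accelerated method finds an $\epsilon$-stationary point in $\tilde O(\min\{n,\omega\sqrt n\}\Delta/\epsilon^2)$ rounds (Theorem 5).

4. **Optimality.** For $\omega\ge2$ and small $\epsilon$, this bound is optimal for (1) up to logarithms in the oracle model of Section 3, already with two computers (Theorem 6). The hard instance has constraints and blocks of high dimension. For $\Omega=0$, our lower bound is smaller by a factor of at most $\sqrt\omega$.

### 1.2 Related work

**Parallel and distributed coordinate descent.** The ESO was introduced in [2], used for acceleration in [3], and extended to distributed samplings in [1]. The bounds in terms of $\omega$ in these papers assume convex terms.

**Non-convex coordinate descent.** Patrascu and Necoara [4] assume only a block Lipschitz gradient. For $\Omega=0$ they obtain $2n\Delta/\epsilon^2$ serial iterations. We know of no earlier bound with fewer rounds under our assumptions, even for $\omega=2$. Analyses of simultaneous updates, such as [5, 6], assume joint smoothness in all blocks. A joint constant need not exist here, and when it does it can equal $n$ for $\omega=2$. Our accelerated method is the proximal point scheme of [7, 8], analyzed with additive errors in the spirit of [9]. What is new is that it applies to this class.

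**Lower bounds.** Our instances build on the non-convex chain of Carmon, Duchi, Hinder and Sidford [10], split between computers as in [11]. The chain is hidden by a random rotation [12], through an argument close to the block Krylov reduction of [13]. Round lower bounds for a different class, the Lipschitz weakly convex functions, appear in [14].

**Polynomial approximation.** Theorem 2 combines symmetrization from the polynomial method [15] with the dyadic argument used for Zygmund classes [16]. The construction in Lemma 7 was suggested by the quantum mean estimation algorithm of Kothari and O'Donnell [17].

## 2 Notation and assumptions

**Block structure.** As in [1], we write $x=\sum_{i=1}^nU_ix^{(i)}$ with $x^{(i)}\in\mathbf R^{N_i}$, and $\nabla_if=U_i^T\nabla f$. The vector $h_{[S]}$ keeps the blocks of $h$ in $S$ and is zero elsewhere. All norms are Euclidean.

**Degree.** A function has *degree at most $\omega$* if it is a finite sum of functions, each depending on at most $\omega$ blocks. Nothing is required of the summands. We put
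$$\bar\omega:=\min\{\omega,\sqrt n\},\qquad \ell_m:=(2m+13)\,\bar\omega^2\quad(m=0,1,2,\dots),$$
and $D_f(x,h):=f(x+h)-f(x)-\langle\nabla f(x),h\rangle$.

**Assumption 1 (Properties of $f$).** The function $f:\mathbf R^N\to\mathbf R$ is differentiable and satisfies:

1. **Partial separability.** It has degree at most $\omega$.
2. **Smoothness.** $\|\nabla_if(x+U_it)-\nabla_if(x)\|\le\|t\|$ for all $x,i,t$.
3. **Lower bound.** $f\ge0$ on $\mathbf R^N$.

**Assumption 2 (Properties of $\Omega$).** We have $\Omega(x)=\sum_i\Omega_i(x^{(i)})$, where each $\Omega_i:\mathbf R^{N_i}\to[0,+\infty]$ is closed and convex. The starting point satisfies $F(x_0)\le\Delta$, where $0<\Delta<\infty$.

A point $x$ is *$\epsilon$-stationary* if $\|\nabla f(x)+\xi\|\le\epsilon$ for some $\xi\in\partial\Omega(x)$.

We add four remarks.

1. General block constants $L_i$ reduce to one by rescaling the blocks, and general lower bounds reduce to zero by adding constants. Smoothness gives
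$$|D_f(x,U_it)|\le\tfrac12\|t\|^2.\tag{2}$$

2. The lower bound on $f$ is essential. The function $ax^{(1)}x^{(2)}$ satisfies the other two conditions for every $a$.

3. Taking $t=-\nabla_if(x)$ in (2) gives $\|\nabla_if(x)\|^2\le2f(x)$. Hence $\sqrt{f(x+U_it)}\le\sqrt{f(x)}+\|t\|/\sqrt2$. Changing one block at a time, we obtain
$$f(x+h)\le2f(x)+n\|h\|^2.\tag{3}$$

4. Some losses grow more slowly. We fix $\Lambda\in[0,n]$ and $B\ge0$ such that
$$f(x+h)\le2f(x)+B+\Lambda\|h\|^2\quad\text{for all }x,h.\tag{4}$$
By (3), $(\Lambda,B)=(n,0)$ is always valid. For bounded $f$ one may take $(0,\sup f)$, and for $G$-Lipschitz $f$ one may take $(1,G^2/4)$.

## 3 Distributed methods

**Partitioning.** There are $C$ computers, each owning $s=n/C$ blocks.

**Rounds.** During a round, a computer may adaptively query values of $f$. For the blocks $i$ that it owns, it may also query $\nabla_if$ and the proximal map of any positive multiple of $\Omega_i$. It has no other access to the instance. All information is shared at the end of the round.

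A possibly randomized method is *admissible* if there are $Q$ and $R$ with two properties. The method makes at most $Q$ queries. Its query points and output lie within distance $R$ of $x_0$ (of $x_0^{(i)}$ for a proximal query). The numbers $Q$ and $R$ may depend arbitrarily on $n,C,\omega,\Delta,\epsilon$, but not on the block dimensions.

**Distributed sampling of blocks.** Each computer independently picks a uniformly random set of $\tau$ of its blocks. The union $\hat Z$ is the $(C,\tau)$-distributed sampling of [1]. Each block is picked with probability $p:=\tau/s$.

**Algorithm 1 (Distributed block coordinate descent [1]).** For $k=0,1,\dots$, draw an independent copy $Z_k$ of $\hat Z$ and set $x_{k+1}=x_k+h(x_k)_{[Z_k]}$, where
$$h(x):=\arg\min_h\ \langle\nabla f(x),h\rangle+\tfrac\beta2\|h\|^2+\Omega(x+h).$$

**Algorithm 2 (Accelerated method).** The parameters are $0<\mu\le L$, $\alpha=\sqrt{\mu/L}$ and an integer $I$. For $k=0,1,\dots$:

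1. Put $\varphi(u)=f(u)+\mu\|u-x_k\|^2$, $u_0=v_0=x_k$, and
$$\mathcal T(y)=\arg\min_u\ \langle\nabla\varphi(y),u\rangle+\tfrac L2\|u-y\|^2+\Omega(u).$$
2. For $t=0,\dots,I-1$, set
$$y_t=\frac{u_t+\alpha v_t}{1+\alpha},\qquad u_{t+1}=\mathcal T(y_t),\qquad v_{t+1}=u_t+\frac{u_{t+1}-u_t}\alpha.$$
3. Set $x_{k+1}=\mathcal T(u_I)$. If $4\mu\|x_{k+1}-x_k\|\le\epsilon$, return $x_{k+1}$.

Both minimizations split over blocks. Thus an iteration of Algorithm 1 takes one round, and so does an evaluation of $\mathcal T$, in which every block is updated.

## 4 Expected separable overapproximation (ESO) without convexity

We begin with an auxiliary estimate.

**Lemma 1.** *Let $q$ be a multi-affine polynomial in $n$ variables, of total degree at most $\omega$, with $|q|\le A$ on $[-R,R]^n$. Write $q(r,\dots,r)=\sum_kb_kr^k$. Then $|b_k|\le A(\bar\omega/R)^k/\sqrt{k!}$.*

*Proof.* We may take $A=R=1$. By V. A. Markov's coefficient inequality [18], a polynomial of degree at most $\omega$ that is bounded by one on $[-1,1]$ has $|b_k|\le\omega^k/k!$.

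Also, $b_k$ is a sum of $\binom nk$ coefficients of $q$. Their squares sum to at most one, by Parseval's identity on $\{-1,1\}^n$. Hence $|b_k|\le n^{k/2}/\sqrt{k!}$. ∎

The next theorem is the basis of all our upper bounds. It shows that the curvature of $f$ along a line changes by only $O(\bar\omega^2)$ when the length scale is doubled. At large scales, a non-negative function cannot curve downwards much.

**Theorem 2 (Curvature).** *Let Assumption 1 hold. For all $x,h$ and all integers $m\ge0$,*
$$\Big|D_f(x,h)-\frac{f(x+2^mh)+f(x-2^mh)-2f(x)}{2\cdot4^m}\Big|\le\ell_m\|h\|^2.\tag{5}$$
*Consequently,*
$$-\ell_m\|h\|^2-4^{-m}f(x)\ \le\ D_f(x,h)\ \le\ (\Lambda+\ell_m)\|h\|^2+4^{-m}(f(x)+B).\tag{6}$$

*Proof.* Inequality (6) follows from (5), (4) and $f\ge0$. To prove (5), fix $x$ and a unit vector $h$. Define $g(t)=f(x+\sum_it_iU_ih^{(i)})$ on $\mathbf R^n$, and $\phi(r)=g(r,\dots,r)=f(x+rh)$.

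For $t\in[-R,R]^n$, let $X_1,\dots,X_n\in\{-R,R\}$ be independent with $\mathbf E[X_i]=t_i$, and put $g_R(t)=\mathbf E[g(X)]$. Each term of $f$ involves at most $\omega$ of the $X_i$. Therefore $g_R$ is a multi-affine polynomial of total degree at most $\omega$.

Replace $t_i$ by $X_i$ one index at a time and use (2). The linear terms have mean zero, so
$$|g_R(t)-g(t)|\le\tfrac12\sum_i\|h^{(i)}\|^2\,\mathrm{Var}(X_i)\le\tfrac12R^2.\tag{7}$$
In particular, $|g_{2R}-g_R|\le\frac52R^2$ on $[-R,R]^n$. Write $g_R(r,\dots,r)=\sum_kb_k(R)r^k$. Lemma 1 gives
$$|b_k(2R)-b_k(R)|\le\tfrac52\,\bar\omega^kR^{2-k}/\sqrt{k!}.\tag{8}$$

By (3), $g_R$ is $O(R^2)$ on its cube as $R\to\infty$. By Lemma 1, $b_k(R)\to0$ for $k\ge3$. Summing (8) over the scales $R,2R,4R,\dots$ therefore gives
$$|b_k(R)|\le5\bar\omega^kR^{2-k}/\sqrt{k!}\qquad(k\ge3).$$
We have $\sum_{k\ge3}1/\sqrt{k!}<0.8$. Using (7) at $(r,\dots,r)$ and at $0$, we get
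$$|\phi(r)-\phi(0)-b_1(R)r-b_2(R)r^2|\le5R^2\qquad\text{for }|r|\le R/\bar\omega.\tag{9}$$

Subtracting the cases $r=\pm R/\bar\omega$ of (9) shows that $b_1(R)\to\phi'(0)$ as $R\to0$. Summing (8) over the scales $R/2,R/4,\dots$ then gives $|b_1(R)-\phi'(0)|\le\frac52\bar\omega R$. With $R=\bar\omega r$, inequality (9) now yields, for every $r>0$,
$$\big|\phi(r)-\phi(0)-\phi'(0)r-b_2(\bar\omega r)r^2\big|\le7.5\,\bar\omega^2r^2,$$
$$\big|\tfrac12(\phi(r)+\phi(-r))-\phi(0)-b_2(\bar\omega r)r^2\big|\le5\,\bar\omega^2r^2.$$
Use the first inequality at $r$. Use the second at $2^mr$ and divide it by $4^m$. Finally, $|b_2(2^m\bar\omega r)-b_2(\bar\omega r)|\le2m\bar\omega^2$ by (8). Adding the three errors proves (5) for the vector $rh$. ∎

The additive error in (6) cannot be removed. A positive multiple of $1+xy\log(1+1/(x^2+y^2))$ satisfies Assumption 1 on $\mathbf R^2$, but is not weakly convex along the line $y=-x$.

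**Theorem 3 (ESO).** *Let Assumption 1 hold, let $4^m\ge2n^2$, and set*
$$\beta=2+4\,\frac{C\tau}n\,(\Lambda+2\ell_m).\tag{10}$$
*Then for all $x,h$,*
$$\mathbf E[f(x+h_{[\hat Z]})]\le f(x)+p\Big(\langle\nabla f(x),h\rangle+\frac\beta2\|h\|^2\Big)+3n4^{-m}(f(x)+B).$$

*Proof.* Generate $\hat Z$ as follows. Each computer splits its blocks uniformly at random into $\tau$ groups of sizes $\lfloor s/\tau\rfloor$ or $\lceil s/\tau\rceil$. It then picks one block uniformly from each group. Let $p_i$ be the reciprocal of the size of the group containing $i$. Then $\mathbf E[p_i]=p$ and $p_i\le2p$.

Condition on the groups, and let $\bar h=\sum_ip_iU_ih^{(i)}$. Let $i$ be uniform in a group $S$. For any $z$, inequality (2) and the left side of (6) give
$$\begin{aligned}\mathbf E[f(z+U_ih^{(i)})]&\le f(z)+\langle\nabla f(z),\bar h_{[S]}\rangle+\tfrac12\sum_{j\in S}p_j\|h^{(j)}\|^2\\&\le f(z+\bar h_{[S]})+\sum_{j\in S}\big(\tfrac12p_j+\ell_mp_j^2\big)\|h^{(j)}\|^2+4^{-m}f(z).\end{aligned}$$
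Apply this to the $pn$ groups in turn. Every point $z$ that occurs has $\|z-x\|\le\|h\|$, so $f(z)\le2f(x)+n\|h\|^2$ by (3). Then bound $f(x+\bar h)$ by the right side of (6). The conditional expectation of $f(x+h_{[\hat Z]})$ is thus at most
$$f(x)+\langle\nabla f(x),\bar h\rangle+\sum_j\big(\tfrac12p_j+(\Lambda+2\ell_m)p_j^2+pn^24^{-m}\big)\|h^{(j)}\|^2+3n4^{-m}(f(x)+B).$$
Average over the groups, using $\mathbf E[p_j^2]\le2p^2$ and $n^24^{-m}\le\frac12$. ∎

## 5 Iteration complexity

### 5.1 Block coordinate descent

We measure the progress of Algorithm 1 by the norm of the gradient mapping, $\|\beta h(x)\|$. It equals $\|\nabla f(x)\|$ when $\Omega=0$.

**Theorem 4.** *Let Assumptions 1 and 2 hold and let $K\ge1$. Choose $m$ with $4^m\ge\max\{2n^2,\,6nK(1+B/\Delta)\}$, and $\beta$ as in (10). Then Algorithm 1 satisfies*
$$\frac1K\sum_{k<K}\mathbf E\|\beta h(x_k)\|^2\le\Big(\frac{8n}{C\tau}+16\Lambda+32\ell_m\Big)\frac\Delta K.$$

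*Proof.* Put $\delta=3n4^{-m}$, so that $\delta K(\Delta+B)\le\Delta/2$. Separability gives $\mathbf E[\Omega(x+h_{[\hat Z]})]=(1-p)\Omega(x)+p\,\Omega(x+h)$. The objective defining $h(x)$ is $\beta$-strongly convex. Hence Theorem 3 gives
$$\mathbf E[F(x_{k+1})\mid x_k]\le F(x_k)-\tfrac{p\beta}2\|h(x_k)\|^2+\delta(F(x_k)+B).$$
It follows that $\mathbf E[F(x_k)]+B\le(1+\delta)^k(\Delta+B)\le2(\Delta+B)$ for $k\le K$. Summing the displayed inequality gives $\frac{p\beta}2\sum_{k<K}\mathbf E\|h(x_k)\|^2\le2\Delta$, which is the claim. ∎

The first term of the bound represents linear speed-up. For bounded or Lipschitz losses we have $\Lambda\le1$, so this term dominates until $C\tau$ is of order $n/\ell_m$.

### 5.2 The accelerated method

In general $\Lambda$ may be of order $n$. However, $\Lambda$ enters only the upper bound in (6), so acceleration reduces its effect to a square root.

We run Algorithm 2 with
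$$\mu=2\ell_m,\qquad L=2\Lambda+6\ell_m,\qquad\eta=\frac{\epsilon^2}{700L},\qquad I=\Big\lceil\frac1\alpha\log\frac\Delta\eta\Big\rceil.$$
Here $m\ge0$ is the least integer with $\delta:=4^{-m}(3n\Delta+B)\le\alpha\eta/2$.

**Theorem 5.** *Let Assumptions 1 and 2 hold and let $\epsilon^2\le\Delta$. Put $\lambda=\log(2n(\Delta+B)/\epsilon^2)$. Algorithm 2 returns an $\epsilon$-stationary point after*
$$O\Big(\lambda^2\,\bar\omega\sqrt{\Lambda+\bar\omega^2}\ \frac\Delta{\epsilon^2}\Big)$$
*rounds. With the choice $(\Lambda,B)=(n,0)$, which is always valid, this is*
$$O\Big(\min\{n,\omega\sqrt n\}\,\frac\Delta{\epsilon^2}\log^2\frac{2n\Delta}{\epsilon^2}\Big).$$

*Proof.* Consider an outer iteration with $F(x_k)\le\Delta$, and put $\Phi=\varphi+\Omega$. Note that $\Phi(u)\ge\mu\|u-x_k\|^2$. By (6), whenever $f(y)\le3n\Delta$,
$$\tfrac\mu2\|h\|^2-\delta\le D_\varphi(y,h)\le\tfrac L2\|h\|^2+\delta\quad\text{for all }h.\tag{11}$$
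For such $y$, define the convex function $\Psi_y(u)=\varphi(y)+\langle\nabla\varphi(y),u-y\rangle+\Omega(u)$. The definition of $\mathcal T$ and (11) give, for every $w$,
$$\Phi(\mathcal T(y))\le\Psi_y(w)+\tfrac L2\|w-y\|^2-\tfrac L2\|w-\mathcal T(y)\|^2+\delta.\tag{12}$$

*Inner loop.* For $z\in\mathrm{dom}\,\Omega$, let $E_t(z)=\Phi(u_t)-\Phi(z)+\frac\mu2\|v_t-z\|^2$. Suppose that $f(y_t)\le3n\Delta$, and take $w=(1-\alpha)u_t+\alpha z$. Convexity of $\Psi_{y_t}$ and (11) give
$$\Psi_{y_t}(w)\le(1-\alpha)\Phi(u_t)+\alpha\Phi(z)-\tfrac{\alpha\mu}2\|z-y_t\|^2+\delta.$$
Moreover,
$$w-u_{t+1}=\alpha(z-v_{t+1}),\qquad w-y_t=\alpha\big(\alpha(z-y_t)+(1-\alpha)(z-v_t)\big).$$
Substitute these into (12), and use $L\alpha^2=\mu$ and convexity of the squared norm. The result is $E_{t+1}(z)\le(1-\alpha)E_t(z)+2\delta$. So, provided $f(y_0),\dots,f(y_{t-1})\le3n\Delta$,
$$E_t(z)\le(1-\alpha)^tE_0(z)+\eta.\tag{13}$$

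For $z=x_k$ we have $E_0=0$, and hence
$$\Phi(u_t)+\tfrac\mu2\|v_t-x_k\|^2\le F(x_k)+\eta\le2\Delta.$$
Since $\mu\ge26$, the points $u_t$, $v_t$ and $y_t$ lie within $\sqrt\Delta$ of $x_k$. Then $f(y_t)\le3n\Delta$ by (3). By induction, (13) holds for all $t$.

A minimizer $z^*$ of $\Phi$ exists, and $E_0(z^*)\le\Delta$. Therefore $\Phi(u_I)\le\Phi(z^*)+2\eta$.

*Last step.* Put $a=x_{k+1}-u_I$ and $r=\sqrt{6\eta/L}$. Inequality (12) with $y=w=u_I$ gives $\|a\|\le r$ and
$$F(x_{k+1})+\mu\|x_{k+1}-x_k\|^2\le F(x_k)+2\eta.\tag{14}$$
Thus (11) holds at both $u_I$ and $x_{k+1}$. For $\|h\|=r$,
$$\langle\nabla\varphi(u_I)-\nabla\varphi(x_{k+1}),h\rangle=D_\varphi(x_{k+1},h)-D_\varphi(u_I,a+h)+D_\varphi(u_I,a)\le4Lr^2.$$
The two gradients therefore differ by at most $4Lr$. The vector $\xi=-\nabla\varphi(u_I)-La$ lies in $\partial\Omega(x_{k+1})$, and
$$\|\nabla f(x_{k+1})+\xi\|\le2\mu\|x_{k+1}-x_k\|+5Lr\le2\mu\|x_{k+1}-x_k\|+\epsilon/2.$$
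So a returned point is $\epsilon$-stationary.

*Number of rounds.* If the method does not stop, (14) shows that $F$ decreases by at least $\epsilon^2/(32\mu)$. Hence $F(x_k)\le\Delta$ throughout, and there are at most $32\mu\Delta/\epsilon^2+1$ outer iterations. Since $L=O((m+1)n)$, we have $m=O(\lambda)$ and $I=O(\lambda/\alpha)$. The total is $O(\lambda\sqrt{\mu L}\,\Delta/\epsilon^2)$, as claimed. ∎

With $(\Lambda,B)=(n,0)$, these estimates and $\|\nabla_if\|^2\le2f$ also show that Algorithm 2 is admissible.

## 6 The cost of non-convexity

**Theorem 6.** *There is an absolute constant $c>0$ such that the following holds. Let $C\ge2$, $2\le\omega\le n$ and $\epsilon^2\le c\Delta$. Consider an admissible method that uses at most $r$ rounds.*

*(a) If $r\le c\min\{n,\omega\sqrt n\}\Delta/\epsilon^2$, there is an instance satisfying Assumptions 1 and 2, with blocks of sufficiently high dimension, on which the output fails to be $\epsilon$-stationary with probability at least $0.9$.*

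*(b) If $r\le c\sqrt{\omega n}\,\Delta/\epsilon^2$, there is such an instance with $\Omega=0$.*

Below, $A\ge1$ denotes a sufficiently large absolute constant.

### 6.1 A bounded substitute for the mean

We need a bounded function that behaves like the mean of its arguments near the origin and is almost affine in each argument. The point of the next lemma is that degree $O(\kappa)$ buys a factor $\kappa^2$ in the second derivatives.

**Lemma 7.** *For integers $\kappa,\nu$ with $1\le\kappa\le\sqrt\nu$, there is a smooth $\Gamma:\mathbf R^\nu\to\mathbf R$ of degree at most $\max\{1,6(\kappa-1)\}$ such that $\Gamma(0)=0$,*
$$|\Gamma|\le A,\qquad|\partial_i\Gamma|\le\frac A\nu,\qquad|\partial_i^2\Gamma|\le\frac A{\kappa^2\nu}\qquad\text{on }\mathbf R^\nu,$$
*and $\partial_i\Gamma\ge1/\nu$ on $[-1,1]^\nu$.*

*Proof.* For $\kappa=1$, take $\Gamma(u)=\frac2\nu\sum_i\arctan u_i$. Let $\kappa\ge2$. For real $y$ and complex $|\zeta|<1$, put
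$$z(y)=\frac{1+\mathrm iy}{1-\mathrm iy}=e^{2\mathrm i\arctan y},\qquad\chi(\zeta,y)=\frac{1-\zeta z(y)}{1+\zeta z(y)}.$$
For $y\in\mathbf R^\nu$, let $q(\zeta,y)=\frac1\nu\sum_i\chi(\zeta,y_i)$. Then $\mathrm{Re}\,q\ge(1-|\zeta|)/(1+|\zeta|)$, so $1/q=\sum_k\gamma_k(y)\zeta^k$ is analytic in the unit disc.

The power series of $1-q$ has no constant term, and its coefficients have degree one in $y$. Expanding $1/q=\sum_l(1-q)^l$ shows that $\gamma_k$ has degree at most $k$. Define
$$a(\xi)=\Big(\frac1\kappa\sum_{l=0}^{\kappa-1}\xi^l\Big)^6=\sum_ka_k\xi^k,\qquad Y(y)=\mathrm{Im}\sum_ka_k\gamma_k(y).$$
Then $Y$ has degree at most $6(\kappa-1)$. It is the imaginary part of the average of $a(1/\zeta)/q(\zeta,y)$ over the circle $|\zeta|=1-1/\kappa$.

On this circle, put $t=\kappa|1-\zeta|\ge1$. We have $|1/q|\le2\kappa$. Since $|\zeta|^{-\kappa}\le4$, we have $|a(1/\zeta)|\le(5/t)^6$. The average of $t^{-2}$ is $\kappa^{-2}/(1-|\zeta|^2)\le1/\kappa$.

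For real $y$, let
$$E=(1-\mathrm iy)+\zeta(1+\mathrm iy)=2-(1-\zeta)(1+\mathrm iy),\qquad v=|1+\mathrm iy|/\kappa.$$
The two expressions for $E$ give $|E|\ge\max\{v,\,2-tv\}\ge1/t$. Differentiation gives $\partial_y\chi=-4\mathrm i\zeta/E^2$ and $\partial_y^2\chi=8\zeta(1-\zeta)/E^3$. Hence $|\partial_y\chi|\le4t^2$ and $|\partial_y^2\chi|\le8t^4/\kappa$, and so
$$\Big|\partial_i\frac1q\Big|\le\frac{16\kappa^2t^2}\nu,\qquad\Big|\partial_i\partial_j\frac1q\Big|\le\frac{32\kappa t^4}\nu\,\mathbf 1_{i=j}+\frac{256\kappa^3t^4}{\nu^2}.$$
Multiply by $(5/t)^6$ and average. Uniformly on $\mathbf R^\nu$, we obtain
$$Y=O(1),\qquad\partial_iY=O(\kappa/\nu),\qquad\partial_i\partial_jY=O(\mathbf 1_{i=j}/\nu+\kappa^2/\nu^2).\tag{15}$$

If all $y_i$ equal $y$, then $\gamma_k=2z(y)^k$ for $k\ge1$. Hence $Y(0)=0$ and, by symmetry,
$$\partial_iY(0)=\frac4\nu\sum_kka_k=\frac{12(\kappa-1)}\nu\ge\frac{6\kappa}\nu.$$
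By (15), there is an absolute $c_0\in(0,1]$ such that $\partial_iY\ge\kappa/\nu$ whenever $\|y\|_\infty\le c_0/\kappa$. Since $\kappa^2\le\nu$, the function $\Gamma(u)=Y(c_0u/\kappa)/c_0$ has the stated properties. ∎

Given $\omega\ge2$ and $\nu$, we always take
$$\kappa=\min\{1+\lfloor\omega/12\rfloor,\lfloor\sqrt\nu\rfloor\}.$$
Then $\Gamma^2$ has degree at most $\omega$, and $\partial_i^2(\Gamma^2)=O(1/(\kappa^2\nu))$.

**Sharpness of Theorems 2 and 3.** Take $\nu=n$, so that $\kappa$ is of order $\bar\omega$. Let $x=0$ and $h=(1,\dots,1)$. For a small absolute $c_1$, the bounded functions
$$f_1=c_1\kappa^2n(A^2-\Gamma^2),\qquad f_2=c_1\kappa^2n\Gamma^2$$
satisfy Assumption 1. Since $\Gamma(h)\ge1$, we have $D_{f_1}(0,h)\le-c_1\kappa^2\|h\|^2$. So for $4^m\ge2A^2$, the left side of (6) fails with any modulus below $c_1\kappa^2/2$.

Since $\Gamma(h_{[\hat Z]})\ge p$, an exact ESO for $f_2$ requires $\beta\ge2c_1p\kappa^2$. For convex terms and $C=1$, the formula of [1] gives $\beta\le1+p\omega$. That formula therefore fails without convexity.

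We also need a version of $\Gamma^2$ that is constant near the origin. Write $\bar u=\frac1\nu\sum_iu_i$.

**Lemma 8.** *For every $\delta\in(0,1)$, there are $\theta\in(0,\delta]$ and a smooth $G:\mathbf R^\nu\to\mathbf R$ of degree at most $\omega$ that vanishes on $[-\theta,\theta]^\nu$. It satisfies $|G|\le A$ and $|\partial_i^2G|\le A/(\kappa^2\nu)$ everywhere, and*
$$\nu\,\partial_iG(u)\ge2\bar u_+-A\delta\qquad\text{on }[-\delta,1]^\nu.\tag{16}$$

*Proof.* On $[-\delta,1]^\nu$, integrating the gradient from the origin gives $\Gamma(u)\ge\bar u_+-O(\delta)$. Since $1\le\nu\,\partial_i\Gamma=O(1)$ there, we get $\nu\,\partial_i(\Gamma^2)\ge2\bar u_+-O(\delta)$.

Let $G_1(u)=\Gamma(u)^2-\delta^2\Gamma(u/\delta)^2$. The subtracted term has first partial derivatives $O(\delta/\nu)$ and pure second derivatives $O(1/(\kappa^2\nu))$. So $G_1$ satisfies the required bounds. Its value, gradient and Hessian vanish at the origin.

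Fix a smooth, compactly supported $\sigma$ with $\sigma(t)=t$ on $[-1,1]$. Set $G(u)=G_1(u)-G_1(\theta\sigma(u/\theta))$, with $\sigma$ applied to each coordinate. Then $G$ has degree at most $\omega$ and vanishes on $[-\theta,\theta]^\nu$. As $\theta\to0$ with $G_1$ fixed, the subtracted term and its first two derivatives are uniformly $O(\theta)$. So a small $\theta$ suffices. ∎

### 6.2 Hiding a chain

Let $\nu=\lfloor C/2\rfloor s\ge n/3$. Choose sets $S_0,S_1$ of $\nu$ blocks each, owned by disjoint sets of computers, and put $S_j=S_{j\bmod2}$.

Each block consists of $T$ vectors $x^{(i)}_1,\dots,x^{(i)}_T\in\mathbf R^d$. Fix a unit vector $e\in\mathbf R^d$. *Stage $j$* is the family $(x_j^{(i)})_{i\in S_j}$, and stage $0$ is the single vector $e$. Put $u_{ij}=\langle e,x_j^{(i)}\rangle$ and $u_j=(u_{ij})_{i\in S_j}$.

A *chain instance* with parameters $\theta>0$ and $k_0$ has the following form.

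- Its smooth part is a sum of terms of two kinds. The first is the squared norm of a linear combination of vectors from two consecutive stages. The second is a smooth function of a single $u_j$ that is constant on $[-\theta,\theta]^\nu$.
- Its regularizer is either zero or the indicator of the constraints $-\delta\le u_{ij}\le1$ for $i\in S_j$, where $\theta\le\delta\le1$.
- Each vector $x_j^{(i)}$ of its starting point is a multiple of $e$, and is zero for $j>k_0$.

**Lemma 9.** *Fix a chain instance and an admissible method with at most $r$ rounds. Let $d$ be large enough, and rotate all blocks by the same uniformly random orthogonal matrix $O$. With probability at least $0.9$, the output, in the original coordinates, has $|u_{ij}|\le\theta$ for all $i$ and all $j>k_0+2r$.*

*Proof.* Fix the random bits of the method. In round $l$, order the queries so that those of the computers owning $S_{k_0+2l-1}$ come first. For every block vector $v$ that the method submits or receives, record the pair $(v,O^Tv)$. The starting point counts as received and the output as submitted. Function values are determined by this record.

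Given the record, $O$ is uniform among the orthogonal matrices consistent with it. Let $\mathcal S$ be the span of the recorded vectors $O^Tv$. For a newly submitted $v$, the vector $O^Tv$ is a known element of $\mathcal S$ plus a uniformly random vector of known length in $\mathcal S^\perp$. The latter can be generated by projecting and rescaling a fresh Gaussian vector.

We may therefore work in the original coordinates, with $n(Q+1)$ independent standard Gaussian vectors in $\mathbf R^{Td}$. Every submitted vector lies in the span of these and of the vectors received earlier.

Let $\Xi\subseteq\mathbf R^d$ be the span of all $T$ components of all the Gaussian vectors, and let $\Pi$ be the projection onto $\Xi$. By rotational invariance, $\mathbf E\|\Pi e\|^2\le Tn(Q+1)/d$. For large $d$, we have $\|\Pi e\|\le\theta/R$ with probability at least $0.9$. Assume this event, and for $k\ge k_0$ define
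$$V_k=\{v:\ v_j\in\Xi+\mathbf Re\ \text{ for }j\le k,\quad v_j\in\Xi\ \text{ for }j>k\}.$$
A submitted $v\in V_k$ has $\|v_j\|\le R$ for $j>k$, and hence $|\langle e,v_j\rangle|\le\theta$ for these $j$.

Suppose that all vectors so far lie in $V_k$. A proximal answer then lies in $V_k$, because it changes only components $j\le k$, by multiples of $e$. Gradients for blocks outside $S_0\cup S_1$ are zero.

For $i\in S_k$, the answer $\nabla_if$ also lies in $V_k$. Its components with $j\not\equiv k\pmod2$ vanish. For $j\ge k+2$, terms of the first kind contribute vectors from stages beyond $k$, which lie in $\Xi$, and terms of the second kind contribute zero.

With our ordering of the queries, $k$ therefore increases by at most two per round. So every block of the output lies in $V_{k_0+2r}$. ∎

**Scaling.** Suppose that a chain instance $\bar F$ has block Lipschitz constants at most $\bar L$ and initial value at most $\bar\Delta$. Suppose also that no output described in Lemma 9 is $\bar\epsilon$-stationary. Put $b=\bar L\epsilon/\bar\epsilon$ and $F(x)=b^2\bar F(x/b)/\bar L$. Then $F$ has unit block constants, and the corresponding outputs are not $\epsilon$-stationary. Its initial value is at most $\Delta$ provided that
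$$\bar L\bar\Delta/\bar\epsilon^2\le\Delta/\epsilon^2.\tag{17}$$
Rescaling preserves admissibility. By averaging over $O$, some fixed rotation makes the method fail with probability at least $0.9$.

### 6.3 Composite problems

*Proof of Theorem 6(a).* Put $M=\nu/\kappa^2\ge1$ and $W=\lceil3\sqrt M\rceil\le4\sqrt M$, and let $T\ge4W$. Take $G$ and $\theta$ from Lemma 8 with $\delta=1/(48A)$. Let $\bar x_j$ be the average of the vectors in stage $j$, and let $y_j=\langle e,\bar x_j\rangle$. In particular, $y_0=1$. Define
$$\bar f(x)=\nu\sum_{j=1}^T\Big(\frac M2\|\bar x_j-\bar x_{j-1}\|^2+A-G(u_j)\Big).$$
Impose $-\delta\le u_{ij}\le1$ for $i\in S_j$, and start from $x_j^{(i)}=(1-j/W)_+\,e$.

This is a chain instance with $k_0=W$. The function $\bar f$ is non-negative and has degree at most $\omega$. Its Hessian with respect to one block is block diagonal over the stages. So we may take
$$\bar L=\frac{2M}\nu+\frac A{\kappa^2}=O(\kappa^{-2}),\qquad\bar\Delta=\nu\Big(\frac M{2W}+2AT\Big)=O(\nu T).$$

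Let $r\le T/4$. An output described in Lemma 9 has $y_j\le\frac12$ for all $j>T-W$. We may assume that it is feasible, since otherwise it is not stationary. Let $j_0\in[0,T-W]$ be the last index with $y_{j_0}>\frac12$. For $j=j_0+l$ with $0<l<W$, put
$$\pi_l=M(y_{j-1}-2y_j+y_{j+1})+2(y_j)_+-A\delta.$$

Fix such a $j$. By (16), the derivative of $\bar f$ with respect to $u_{ij}$ is at most $-\pi_l$ for every $i\in S_j$. Since $y_j\le\frac12$ and all $u_{ij}\ge-\delta$, at least $\nu/3$ of these indices have $u_{ij}<1$. For those indices, every $\xi\in\partial\Omega(x)$ has a non-positive component along $u_{ij}$. Therefore
$$\|\nabla\bar f(x)+\xi\|^2\ge\frac\nu3\sum_l(\pi_l)_+^2.\tag{18}$$

We test the sequence $\pi_l$ against $\psi_l=\sin(\pi l/W)$. The latter satisfies $\psi_{l-1}-2\psi_l+\psi_{l+1}=-\rho\psi_l$ with $\rho=4\sin^2(\pi/(2W))$, and $0\le M\rho\le2$. Summation by parts gives
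$$\sum_l\psi_l\pi_l\ge M\psi_1(y_{j_0}+y_{j_0+W})+\sum_l\psi_l\big(2(y_{j_0+l})_+-M\rho\,y_{j_0+l}\big)-A\delta W.$$
The sum on the right is non-negative. Also $\psi_1\ge2/W$ and $y_{j_0}+y_{j_0+W}\ge\frac13$. Hence
$$\sum_l\psi_l\pi_l\ge\frac{\sqrt M}6-\frac{\sqrt M}{12}=\frac{\sqrt M}{12}.$$
Since $\sum_l\psi_l^2=W/2$, the Cauchy–Schwarz inequality gives $\sum_l(\pi_l)_+^2\ge\sqrt M/288$. By (18), we may take $\bar\epsilon^2=\nu\sqrt M/900$.

The left side of (17) is now $O(T/(\kappa^2\sqrt M))=O(T/(\kappa\sqrt\nu))$. So $T$ can be taken of order $\kappa\sqrt\nu\,\Delta/\epsilon^2$, and $T\ge4W$ holds when $c$ is small. Finally, $\kappa\sqrt\nu$ is of order $\min\{n,\omega\sqrt n\}$. ∎

### 6.4 Smooth problems

We use the following result of [10, Lemmas 2 and 3], stated in a rescaled form. Let
$$\Upsilon(t)=120\int_1^t\frac{v^2(v-1)}{1+v^2}\,dv.$$
Then $\Upsilon\ge0$, $\Upsilon(0)\le10$, and $\Upsilon'$ is Lipschitz. For $M\ge1$, the function
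$$H(y)=\frac{\sqrt M}2(y_1-1)^2+\frac M2\sum_{j=2}^T(y_j-y_{j-1})^2+\sum_{j=1}^T\Upsilon(y_j)$$
satisfies $\|\nabla H(y)\|>M^{1/4}/4$ whenever $y_{T-1}=y_T=0$. The term $\Upsilon(y_T)$ is absent in [10], but it has no effect on this statement because $\Upsilon'(0)=0$.

*Proof of Theorem 6(b).* Let $w=\min\{\omega,\nu\}$, $M=\lfloor\nu/w\rfloor$ and $T\ge\max\{4,\sqrt M\}$.

Multiply the integrand defining $\Upsilon$ by a fixed smooth cutoff in $v/\theta$, with values in $[0,1]$, that is zero for $|v|\le\theta$ and one for $|v|\ge2\theta$. Call the resulting functions $\tilde\Upsilon$ and $\tilde H$. Then $\tilde\Upsilon\ge0$, $\tilde\Upsilon(0)\le10$, and $\tilde\Upsilon'$ is $A$-Lipschitz. Since $\tilde\Upsilon'-\Upsilon'=O(\theta^2)$ and $\nabla H$ is Lipschitz, a small $\theta$ ensures
$$\|\nabla\tilde H(y)\|>M^{1/4}/5\quad\text{whenever }|y_{T-1}|,|y_T|\le\theta.$$

Choose $M$ disjoint bundles of $w$ blocks in each of $S_0$ and $S_1$. Let $z_{aj}$ be the average of $x_j^{(i)}$ over bundle $a$ of $S_j$. Let $\bar z_j$ be the average of $z_{aj}$ over $a$. Put $t_{aj}=\langle e,z_{aj}\rangle$ and $y_j=\langle e,\bar z_j\rangle$. Define
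$$\bar f=\frac{M^{3/2}}2\|\bar z_1-e\|^2+\frac{M^2}2\sum_{j=2}^T\|\bar z_j-\bar z_{j-1}\|^2+\sum_{a,j}\Big(A\|z_{aj}-\bar z_j\|^2+\tilde\Upsilon(t_{aj})\Big).$$
With $\Omega=0$ and $x_0=0$, this is a chain instance with $k_0=0$. It is non-negative and has degree at most $\omega$. We may take $\bar L=O(w^{-2})$ and $\bar\Delta=O(MT)$.

The derivative of $\bar f$ with respect to $t_{aj}$ is
$$\partial_j\tilde H(y)+2A(t_{aj}-y_j)+\tilde\Upsilon'(t_{aj})-\tilde\Upsilon'(y_j).$$
Let $\sigma_j$ be the standard deviation of $t_{aj}$ over $a$. The mean of this derivative over $a$ is within $A\sigma_j$ of $\partial_j\tilde H(y)$. Its standard deviation is at least $A\sigma_j$, because it increases in $t_{aj}$ with slope at least $A$. Its mean square is therefore at least $\frac12(\partial_j\tilde H(y))^2$. Summing over blocks and stages gives
$$\|\nabla\bar f(x)\|^2\ge\frac M{2w}\|\nabla\tilde H(y)\|^2.$$

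For $r\le T/4$, Lemma 9 thus allows $\bar\epsilon^2=M^{3/2}/(50w)$. The left side of (17) is $O(T/(w\sqrt M))$, and $w\sqrt M$ is of order $\sqrt{\omega n}$. So $T$ can be taken of order $\sqrt{\omega n}\,\Delta/\epsilon^2$. ∎

## 7 Conclusions

Partial separability yields parallel speed-up without convexity, provided the loss is bounded below. The modulus of non-convexity is of order $\min\{\omega^2,n\}$, up to a logarithm and a small additive error. In the oracle model of Section 3, with $\omega\ge2$ and small $\epsilon$, the round complexity of (1) is $\min\{n,\omega\sqrt n\}\Delta/\epsilon^2$ up to logarithms. In the worst case, sparsity therefore saves rounds until $\omega$ reaches about $\sqrt n$.

For $\Omega=0$, our bounds agree up to logarithms when $\omega$ is bounded or of order $n$. The exact dependence on $\omega$ between these cases remains open.

## Notation Glossary

| Symbol | Meaning | Defined in |
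|---|---|---|
| $n$, $\omega$, $\bar\omega$ | number of blocks, degree of $f$, $\min\{\omega,\sqrt n\}$ | Sec. 2 |
| $\ell_m$ | curvature bound $(2m+13)\bar\omega^2$ | Sec. 2 |
| $D_f(x,h)$ | error of the linearization of $f$ at $x$ | Sec. 2 |
| $\Delta$ | upper bound on $F(x_0)$ | Assumption 2 |
| $\Lambda$, $B$ | growth constants of $f$ | (4) |
| $C$, $s$, $\tau$, $p$ | number of computers, blocks per computer, updates per computer, $\tau/s$ | Sec. 3 |
| $\beta$ | step-length parameter | (10) |
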